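# Absolute versus almost everywhere uniformization on the binary tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take as possible worlds the labellings of the infinite binary tree, and let $\varphi(X)$ be a monadic second-order formula. We consider the problem of selecting, in each world where $\varphi$ can be satisfied, a set $X$ that satisfies it. Gurevich and Shelah proved that such a selection cannot always be defined in the logic, and parameters are known not to help. We determine what happens when the selection only has to be correct in *almost all* worlds. In the sense of Baire category, a definable selection always exists. In the sense of measure it need not: some formula has a witness in every world and a definable witness in almost none. We then show that one fixed parameter, a sparse set of levels of the tree, removes this obstruction for all formulas at once, with a selection that is correct in every Schnorr random world. Finally, we show that on these worlds a program for a witness can always be learnt in the limit.

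## 1 Introduction

An agent that accepts an existential statement is usually expected to produce a witness. One can ask that the witness be singled out by a formula, or that it be learnt from data about the underlying world. If no world may be excepted, both demands fail for expressive logics. It is natural to ask whether the failure is confined to a negligible set of worlds.

Jain, Martin and Stephan [10] studied inference in the limit with errors allowed on a set of worlds of measure 0 or of first category, and asked when the outcome is definable. For monadic second-order logic with one successor, they showed that a witness to an individual variable can be learnt almost everywhere. We consider two successors and witnesses that are arbitrary sets, such as proofs, runs and strategies.

In this setting the absolute question is Rabin's uniformization problem. Gurevich and Shelah [9] answered it negatively: no formula chooses an element from every nonempty set of nodes. This remains so with arbitrary sets as parameters [12]; see also [4]. Rabinovich [16] found a definable relation all of whose definable subrelations with the same domain have an uncountable section. These theorems provide some world where a proposed selection fails, but do not say how common such worlds are. Indeed, the Gurevich–Shelah example is harmless in both senses of "almost all", since one can choose the first member of the given set on the leftmost branch. On the probabilistic side, definable sets of trees are measurable [8] and their measures can be computed [13, 14]. These results concern the existence of witnesses, not their selection.

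We answer the almost everywhere versions of Rabin's problem.

- On a comeager set of worlds, every formula can be uniformized (Proposition 20).
- Some formula cannot be uniformized on any set of positive measure. In almost every world, its witnesses cannot even be definably reduced to a nonempty countable family (Proposition 7).
- With one fixed set $\Lambda$ of nodes as a parameter, every formula can be uniformized on the Schnorr random worlds, and the uniformizer can be computed (Proposition 20).
- On the same worlds, a computable learner converges to a program that computes a witness from the world (Proposition 21).

The negative result comes from a critical branching process. The positive results rest on a chain condition, which makes Zielonka's algorithm for parity games [22] stop after finitely many rounds, outside a negligible set of worlds. For measure, its proof uses recursive tree processes [1], the stochastic order on their laws as in [13, 14], and a linearization in the spirit of Warren [21].

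Section 2 fixes the notions and Section 3 proves the negative result. Sections 4 to 6 develop the tools for the positive results, which are proved in Sections 7 and 8. Section 9 concludes.

## 2 Absolute and almost everywhere uniformization

Let $T=\{0,1\}^*$, with root $\epsilon$. The *level* of a node is its length. A *world* is a map $t:T\to\{0,1\}$, viewed as the structure on $T$ with the two successor functions and the predicate $P=\{v:t(v)=1\}$. The *subtree* $t_v$ is the world $u\mapsto t(vu)$. The set $\mathcal W$ of worlds is a Cantor space, equipped with the fair coin measure $\mu$. A *cylinder* is a set of worlds obtained by fixing the labels on finitely many initial levels.

*Formula* means monadic second-order formula over this vocabulary. Put
$$\ell_0=0,\qquad \ell_{n+1}=2^{2^{\ell_n}},\qquad \Lambda=\{v\in T:|v|=\ell_n\text{ for some }n\}.$$
A *$\Lambda$-formula* may also use the predicate $\Lambda$. The unlabelled tree with $\Lambda$ still has a decidable monadic theory, by the contraction method of [7] followed by unfolding [5], though we do not use this.

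A *witness* for $\varphi(X)$ in $t$ is a set $X\subseteq T$ with $t\models\varphi(X)$. Several variables, or individual variables, require only notational changes.

**Definition 1.** We say that $\psi(X)$ *uniformizes* $\varphi(X)$ in $\mathcal W'\subseteq\mathcal W$ iff, in every $t\in\mathcal W'$ where $\varphi$ has a witness, $\psi$ has exactly one witness, and this set is a witness for $\varphi$.

**Definition 2.** A *test* is a computable sequence of clopen sets whose measures have a finite, computable sum. A world is *random* iff it belongs to only finitely many members of each test.

A world $t$ is *generic* iff it belongs to no meager set defined by a sentence and, for each cylinder $c$, there are infinitely many levels on which all subtrees of $t$ belong to $c$.

We write $\mathcal W_{\rm ran}$ and $\mathcal W_{\rm gen}$ for the sets of random and of generic worlds.

The first notion is Schnorr randomness [6], and $\mu(\mathcal W_{\rm ran})=1$. The set $\mathcal W_{\rm gen}$ is comeager. Both sets are closed under taking subtrees.

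An *environment* for $t$ is an enumeration of the literals $P(v)$ and $\neg P(v)$ that are true in $t$.

**Definition 3.** A *learner* maps finite sequences of literals into $\mathbb N\cup\{\bot\}$. It *learns witnesses for $\varphi$ in $\mathcal W'$* iff the following holds on every environment for every $t\in\mathcal W'$.

- If $\varphi$ has no witness in $t$, the learner converges to $\bot$.
- Otherwise it converges to an index of a program that, with oracle $t$, computes the characteristic function of a witness.

We use the composition theorem (see [18, 12]) in the following form. It applies to any finite set of labels, and so to pairs $(t,X)$ as well as to worlds.

**Property 4.** *Given finitely many sentences and formulas $\psi(x)$, the labelled trees can be partitioned into finitely many definable classes, called types, such that the following holds.*

1. *The type of a tree is determined by its root label and the types of its two immediate subtrees.*
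2. *Replacing the subtrees at an antichain by subtrees of the same types preserves the truth values of the sentences. It also preserves the truth value of $\psi(w)$, provided that $w$ properly extends no member of the antichain.*

Definable sets of worlds are measurable [8], and it is decidable whether the set defined by a given sentence is null [13]. We also use three facts about semialgebraic sets and functions, with real parameters allowed [3].

- *Curve selection.* If $x$ is in the closure of a semialgebraic set $E$, there is a continuous semialgebraic map $c$ on $[0,1]$ with $c(0)=x$ and $c((0,1])\subseteq E$.
- *Monotonicity.* A semialgebraic real function on $(0,1]$ is constant or strictly monotone near 0.
- *Łojasiewicz's inequality.* Let $f,g$ be continuous and semialgebraic on a compact semialgebraic set, with $g$ vanishing wherever $f$ does. Then $|f|\ge b|g|^{m+1}$ for some $b>0$ and some integer $m\ge1$.

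## 3 Existence versus definability of witnesses

Let $T_3=\{00,01,10\}^*$. The *inputs* of $v\in T_3$ are $v00$, $v01$ and $v10$. In a world $t$, call $v\in T_3$ a *gate* iff the least $n$ with $t(v110^n)=1$ exists and is even. Call $v$ a *fact* iff it is not a gate and $t(v)=1$. Independently of each other, the members of $T_3$ are gates with probability $2/3$, facts with probability $1/6$, and neither with probability $1/6$. The constant $1/6$ is von Neumann's threshold for noisy majority gates [20].

The *provable* nodes form the least set that contains all facts and all gates with at least two provable inputs. Each of them is proved at a finite stage.

**Definition 5.** A *proof system* in $t$ is a set $X\subseteq T$ such that:

(i) every provable gate has at least two provable inputs in $X$;

(ii) there is no infinite sequence $v_0,v_1,\dots$ of provable gates in which every $v_{n+1}$ is an input of $v_n$ and belongs to $X$.

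Let $\rho(X)$ be a formula that expresses this.

Every world has a proof system: for each provable gate, put into $X$ two inputs that were proved at earlier stages.

**Lemma 6.** *For every formula $\psi(x)$, the set of worlds $t$ in which $\{w:t\models\psi(w)\}$ is a proof system is null.*

**Proof.** The probability $x$ that the root is provable satisfies
$$0=\tfrac16+\tfrac23(3x^2-2x^3)-x=-\tfrac43\left(x-\tfrac12\right)^3,$$
so $x=1/2$. Call a gate *forced* if it has exactly two provable inputs. Given that a node is provable, it is a forced gate with probability $(\frac23\cdot\frac38)/\frac12=\frac12$.

The *core* of a provable node $v$ is the least set that contains $v$ and contains both provable inputs of each of its forced gates. It is an instance of the pivot tree of [11]. Any $X$ satisfying (i) contains the core of $v$, except perhaps $v$ itself. Given that the root is provable, its core is a Galton–Watson tree with mean offspring 1. So the expected size of the core is infinite.

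Apply Property 4 to $\psi$ and to the sentence saying that the root is provable. The type of a node is the type of its subtree. Let $\Gamma$ be the set of types of positive measure whose root is provable. For $\sigma\in\Gamma$, a *$\sigma$-gate* is a gate whose three inputs all have type $\sigma$.

Whether $u$ belongs to the core of the root depends on $t_u$ only through the provability of $u$. Given that it does belong, $u$ is therefore a $\sigma$-gate with probability $\frac43\mu(\sigma)^3>0$. Hence the expected number of $\sigma$-gates in the core is infinite. As $\Gamma$ is finite, this expectation remains infinite when the root is conditioned to have a suitable type $h(\sigma)\in\Gamma$.

The map $h$ has a cycle, which we write as $\sigma_r=h(\sigma_{r+1})$ with $r\in\mathbb Z/p\mathbb Z$. Choose $d$ such that, for all $r$, the core of a node of type $\sigma_r$ contains on average at least two $\sigma_{r+1}$-gates within distance $d$ of that node.

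We now reveal a world gradually, starting with the type of the root. To *open* a node $u\in T_3$ of known type is to reveal $t(u)$, $t(u0)$, $t(u1)$, the subtree $t_{u11}$, and the types of the three inputs of $u$. These data determine the type of $u$. So opening preserves the following invariant.

(†) Given all that has been revealed, the subtrees at the unopened nodes of $T_3$ whose types have been revealed are independent. Each has law $\mu$ conditioned on its type.

Fix $n$ and open all members of $T_3$ of length less than $2n$. Generation 0 consists of the members of $T_3$ of length $2n$ and type $\sigma_0$. Suppose that generation $k$ has been defined and consists of unopened nodes of type $\sigma_k$. For each such node $v$, open from the top down the part of its core within distance $d$. Each $\sigma_{k+1}$-gate in this part contributes one child of $v$ to generation $k+1$. This child is the first input of the gate that satisfies $\psi$, or its first input if none does.

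The children are unopened and, by Property 4, their choice is determined by what has been revealed. By (†), their subtrees are independent with law $\mu(\cdot\mid\sigma_{k+1})$. The number of children of a node is a bounded function of its subtree. Thus the sizes of generations $0,p,2p,\dots$ form a Galton–Watson process with mean offspring at least $2^p$. A single ancestor has a survival probability $c>0$ that does not depend on $n$. The whole process dies out with probability $(1-c\,\mu(\sigma_0))^{3^n}$.

Suppose that the process survives and that the set defined by $\psi$ satisfies (i). König's lemma gives an infinite line of descent. The path through it consists of provable gates, and all of them but perhaps the first satisfy $\psi$. So (ii) fails. Hence $\psi$ defines a proof system with probability at most $(1-c\,\mu(\sigma_0))^{3^n}$, which tends to 0. ■

**Proposition 7.** *The formula $\rho$ has a witness in every world. In almost every world, for every formula $\chi(X)$, the formula $\rho\wedge\chi$ has either no witness or continuum many. In particular, no formula uniformizes $\rho$ in a set of positive measure.*

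**Proof.** By Lemma 6, almost every $t$ is such that no subtree $t_v$ with $v\in T_3$ has a definable proof system. Fix such a $t$ and a witness $X$ for $\rho\wedge\chi$. Apply Property 4 to $\rho\wedge\chi$, viewed as a sentence about pairs $(t,X)$.

For $v\in T_3$, the set $X_v=\{u:vu\in X\}$ is a proof system in $t_v$. So there is $X'_v\ne X_v$ such that $(t_v,X'_v)$ and $(t_v,X_v)$ have the same type, since otherwise this type would define $X_v$. As in [2], replace $X_v$ by $X'_v$ on an arbitrary subset of the antichain $\{(00)^n01:n\in\mathbb N\}$. This gives continuum many witnesses. ■

## 4 Games and weak regions

From now on, fix $\varphi(X)$. By Rabin's theorem [15, 19], one can compute a nondeterministic parity automaton that accepts exactly the pairs $(t,X)$ with $t\models\varphi(X)$. Let $Q_0$ be its set of states, $q_I$ its initial state, $Q_1$ its set of transitions, and $Q=Q_0\cup Q_1$. We assume that every state has a transition on every letter. A transition is given the priority of its source state.

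Each world $t$ determines a game on the set of *positions* $T\times Q$.

- At $(v,q)$ with $q\in Q_0$, player 0 chooses a transition $\theta=(q,(t(v),b),q_0,q_1)$ and moves to $(v,\theta)$.
- At $(v,\theta)$, player 1 moves to $(v0,q_0)$ or to $(v1,q_1)$.

Player 0 wins a play iff the greatest priority seen infinitely often is even. Player 0 has a winning strategy from $(\epsilon,q_I)$ iff $\varphi$ has a witness in $t$. A positional strategy for player 0 determines a run from the top down. If the strategy is winning, the bits $b$ of this run form a witness.

A *region* is a map $R:\mathcal W\to\mathcal P(Q)$. In the world $t$ it stands for the set of positions $\{(v,q):q\in R(t_v)\}$. A region $G$ is an *arena* iff, in every world, every position of $G$ has a successor in $G$.

For an arena $G$, let $\mathrm{Pre}_i^G(R)$ consist of two kinds of positions of $G$: those of player $i$ with a successor in $G\cap R$, and those of the opponent all of whose successors in $G$ are in $R$. For $B\subseteq G$, the *attractor* $\mathrm{Attr}_i^G(B)$ is the least region that contains $B$ and is closed under $\mathrm{Pre}_i^G$. Its complement in $G$ is an arena.

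**Definition 8.** The *weak* regions are those generated from the constant regions by Boolean operations and by attractors of weak regions in weak arenas.

Weak regions are Borel. They are also definable, in the sense that for each $q$ some formula expresses $q\in R(t_v)$.

**Definition 9.** A *system* is a Borel map $V$ from $\mathcal W$ into a finite set $S$, together with maps $\delta_0,\delta_1:S^2\to S$, such that $V(t)=\delta_{t(\epsilon)}(V(t_0),V(t_1))$ for $\mu$-almost all $t$.

*Layered systems* are defined inductively, starting from the constant system. Let $Y$ be layered and let $\gamma$ be a map into $\mathcal P(Q)$ that is monotone in its last two arguments. Put $W_0=\emptyset$ and
$$W_{k+1}(t)=\gamma\big(t(\epsilon),Y(t_0),Y(t_1),W_k(t_0),W_k(t_1)\big).$$
Then $(Y,W)$ is layered, where $W=\bigcup_kW_k$. We call $W$ a *layer* and the $W_k$ its *approximants*.

In every world, a layer satisfies
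$$W(t)=\gamma\big(t(\epsilon),Y(t_0),Y(t_1),W(t_0),W(t_1)\big).\tag{1}$$
This recursion supplies the maps $\delta_a$ of a layered system.

**Property 10.** *Any finitely many weak regions are functions of one layered system. Moreover, suppose that an arena $G$ and a region $B\subseteq G$ are functions of a layered system $Y$.*

1. *$A=\mathrm{Attr}_i^G(B)$ is a layer over $Y$. Here $q\in A_k(t)$ iff player $i$ can force in $G$, from $(\epsilon,q)$, a visit to $B$ at a level less than $k$.*
2. *There is one monotone $\gamma$ such that every region $W$ satisfies (1) in each world in which $W=\mathrm{Pre}_i^G(W)$.*

**Proof.** Consider the equation $W=B\cup\mathrm{Pre}_i^G(W)$. Given $t(\epsilon)$ and the values of $Y$ and $W$ at the two successors of the root, it determines first $W(t)\cap Q_1$ and then $W(t)\cap Q_0$. It does so monotonically in $W$. This defines $\gamma$, and part 1 follows because the game is finitely branching. For part 2, take $B=\emptyset$. The first assertion follows by induction, since a concatenation of layered systems is layered. ■

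## 5 Chains of weak regions

This section shows that a recursion of the form (1) has no infinite increasing chain of weak solutions, up to negligible sets.

Given a system and a probability law $\lambda$ on $S$, let $\Phi\lambda$ be the law of $\delta_a(x,y)$, where $a,x,y$ are independent, $a$ is a fair bit, and $x,y$ have law $\lambda$. We write $\lambda(f)$ for the mean of a function $f$, and $1_s$ for the point mass at $s$.

The law of a system is fixed by $\Phi$, and its support is closed under $\delta_0$ and $\delta_1$. A pair of systems is a system. Suppose that $V$ and $V'$ are systems with $V'=\pi(V)$ almost everywhere. Every letter occurs with every pair of values in the support of $V$ with positive probability. So $\pi$ commutes with the $\delta_a$ on that support, and with $\Phi$ on the laws that it carries.

**Lemma 11.** *Let $Z$ be a system and $V$ a layered system. Let $\kappa$ be the law of $(Z,V)$, $\Sigma$ its support, and $f:\Sigma\to\mathbb R$. Suppose that, whenever $s,s'\in\Sigma$ have the same $Z$-component and $f(s)\ne f(s')$, the sequence*
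$$\Phi^k\big(\kappa+\eta(1_{s'}-1_s)\big)(f),\qquad k\in\mathbb N,\tag{2}$$
*fails to converge to $\kappa(f)$ for all small enough $\eta>0$. Then $f$ depends only on the $Z$-component.*

**Proof.** We remove the layers one at a time, starting with the last. Suppose that $f$ depends only on the components $(y,w)$, where $w$ is the value of a layer $W$, and $y$ is the value of $Z$ and of the earlier layers. We show that $f$ depends only on $y$.

Let $s,s'\in\Sigma$ have the same $y$-component, and let $0<\eta\le\kappa(s)$. Draw $t$ according to $\mu$, and give each node $v$ of level $k$ the value $(Z,V)(t_v)$. Independently replace each occurrence of $s$ by $s'$ with probability $\eta/\kappa(s)$. Then compute a value $s^{(k)}$ at the root with the maps $\delta_a$.

We have $s^{(k)}\in\Sigma$, and the mean of $f(s^{(k)})$ is the $k$th term of (2). Almost surely, $s^{(k)}$ has the same $y$-component as the true value $s^*=(Z,V)(t)$. By monotonicity, its $w$-component contains $W_k(t)$, which equals $W(t)$ with probability tending to 1.

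Assume first that the $w$-component of $s'$ is contained in that of $s$. Then the $w$-component of $s^{(k)}$ is also contained in $W(t)$. So $f(s^{(k)})=f(s^*)$ with probability tending to 1, and (2) converges to $\kappa(f)$. By hypothesis, $f(s)=f(s')$. Thus $f$ agrees on members of $\Sigma$ with equal $y$-components and comparable $w$-components.

Now drop the assumption. With probability tending to 1, $s^{(k)}$ and $s^*$ still have equal $y$-components and comparable $w$-components. By the previous paragraph, $f(s^{(k)})=f(s^*)$ in that event. So (2) again converges to $\kappa(f)$, and $f(s)=f(s')$. ■

For a solution $W$ of (1), the system $(Y,W)$ takes values in a set $S$ of pairs. Order $S$ by $(y,w)\le(y',w')$ iff $y=y'$ and $w\subseteq w'$. The maps $\delta_a$ are then monotone. An *upset* is an upward closed subset of $S$. A law is determined by its values on the upsets. The *sections* of an upset $U$ by $s\in S$ are the upsets
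$$U^0_{a,s}=\{x:\delta_a(x,s)\in U\},\qquad U^1_{a,s}=\{x:\delta_a(s,x)\in U\}.$$
From $\lambda'\otimes\lambda'-\lambda\otimes\lambda=(\lambda'-\lambda)\otimes\lambda'+\lambda\otimes(\lambda'-\lambda)$ we get
$$(\Phi\lambda'-\Phi\lambda)(U)=\frac12\sum_{a,s}\Big[\lambda'(s)\,(\lambda'-\lambda)(U^0_{a,s})+\lambda(s)\,(\lambda'-\lambda)(U^1_{a,s})\Big].\tag{3}$$

**Proposition 12.** *Let $X_0\subseteq X_1\subseteq\cdots$ be weak regions that satisfy (1) almost everywhere, with the same $Y$ and $\gamma$. Then $X_n=X_{n+1}$ almost everywhere, for some $n$.*

**Proof.** Suppose not. Let $\nu_n$ be the law of $(Y,X_n)$. For each upset $U$, the sequence $\nu_n(U)$ is nondecreasing. So $\nu_n$ converges to a law $\nu_\infty$. Let $J$ be the set of upsets $U$ with $\nu_n(U)<\nu_\infty(U)$ for all $n$. By our supposition, $J\ne\emptyset$.

Discard finitely many terms and renumber, so that for every upset $U\notin J$ the events $(Y,X_n)\in U$ coincide almost everywhere for all $n$. Put $Z=(Y,X_0)$. Pass to a subsequence so that the systems $(Z,X_n)$, $n\ge1$, all have the same support. The laws $\nu_n$, $n\ge1$, then have a common support $S_0$.

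*A comparison principle.* Draw an edge from $U\in J$ to $U'\in J$ iff $U'$ is a section of $U$ by a member of $S_0$. Applying (3) to $\nu_1$ and $\nu_m$ for large $m$ shows that every member of $J$ has an outgoing edge. Choose a strongly connected component $C$ that no edge leaves. It contains a cycle. Let $p$ be its period and $C_0,\dots,C_{p-1}$ its cyclic classes, with edges going from $C_r$ to $C_{r+1}$ modulo $p$.

Call a law $\lambda$ *admissible* iff it is carried by $S_0$ and $\Phi^k\lambda(U)=\nu_\infty(U)$ for all $k\ge0$ and all upsets $U\notin J$. Admissibility is preserved by $\Phi$. If $\lambda,\lambda'$ are admissible and $\lambda\le\lambda'$ on $C_{r+1}$, then (3) gives $\Phi\lambda\le\Phi\lambda'$ on $C_r$. Hence, for admissible laws,
$$\lambda\le\lambda'\text{ on }C_0\quad\Longrightarrow\quad\Phi^p\lambda\le\Phi^p\lambda'\text{ on }C_0.\tag{4}$$

*Fixed points on both sides.* Let $E$ be the set of admissible fixed points $\lambda$ of $\Phi$ with $\lambda(U)<\nu_\infty(U)$ for all $U\in J$. For a fixed point, admissibility need only be checked at $k=0$. So $E$ is semialgebraic, and it contains $\nu_n$ for $n\ge1$.

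Call $\lambda\in E$ *inner* iff it is a limit of members of $E$ that are strictly greater on all of $J$, and also a limit of members of $E$ that are strictly smaller on all of $J$. By the Tarski–Seidenberg theorem, the members of $E$ that are not inner form a semialgebraic set.

Suppose that $\nu_\infty$ is in the closure of this set. Curve selection gives a curve $c$ with $c(0)=\nu_\infty$ whose other points are members of $E$ and are not inner. For $U\in J$, the value $c(r)(U)$ is less than $\nu_\infty(U)$ and tends to it as $r\to0$. By monotonicity it is strictly decreasing in $r$ near 0. But then $c(r)$ is inner for small $r>0$, a contradiction. We can therefore fix $n\ge1$ such that $\nu=\nu_n$ is inner.

*Linearization.* For $U,U'\in C$, let $M(U,U')$ be half the sum of $\nu(s)$ over all triples $(e,a,s)$ with $U^e_{a,s}=U'$. The positive entries of $M$ correspond exactly to the edges of $C$. So $M^p$ is block diagonal, and its block $N$ on $C_0$ is primitive. Let $\alpha$ be a strictly positive left Perron vector of $N$, and define $f$ on $S$ by
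$$f(x)=\sum_{U\in C_0,\ x\in U}\alpha_U.$$

Choose a layered system $V$ that determines $(Y,X_n)$, and write $(Y,X_n)=\pi(Z,V)$. We check the hypothesis of Lemma 11 for $f\circ\pi$. Let $s,s'$ be in the support of $(Z,V)$, with the same $Z$-component and with $f(\pi s')\ne f(\pi s)$. For small $\eta\ge0$, the image under $\pi$ of the perturbed law in (2) is
$$\lambda_\eta=\nu+\eta(1_{\pi s'}-1_{\pi s}).$$

This law is admissible. Indeed, for $U\notin J$ and $x$ in the support of $(Z,V)$, whether $\pi x\in U$ is determined by the $Z$-component of $x$. Neither the perturbation nor the subsequent applications of $\Phi$ change the law of that component.

Let $D_k$ be the derivative at $\eta=0$ of the vector $(\Phi^k\lambda_\eta(U))_{U\in C}$. By (3) and admissibility, $D_{k+1}=MD_k$. Also
$$\sum_{U\in C_0}\alpha_UD_0(U)=f(\pi s')-f(\pi s).$$
Suppose that this number is positive; the other case is symmetric. By the Perron–Frobenius theorem, there is $k$ such that $D_{pk}$ is strictly positive on $C_0$. So for all small $\eta>0$, the law $\Phi^{pk}\lambda_\eta$ is strictly greater than $\nu$ on all of $C_0$.

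Fix such an $\eta$. As $\nu$ is inner, some $\lambda^*\in E$ satisfies $\nu<\lambda^*\le\Phi^{pk}\lambda_\eta$ on $C_0$. By (4), for all $m\ge k$,
$$\Phi^{pm}\lambda_\eta(f)\ge\lambda^*(f)>\nu(f).$$
Thus (2) does not converge to $\nu(f)$, as required.

*The contradiction.* Lemma 11 gives a function $g$ with $f(Y,X_n)=g(Z)$ almost everywhere. All systems $(Z,X_m)$ with $m\ge1$ have the same support, so $f(Y,X_m)=g(Z)$ almost everywhere for each of them. Taking means and letting $m\to\infty$ gives $\nu_n(f)=\nu_\infty(f)$. This is impossible, since $C_0\subseteq J$ and $\alpha$ is strictly positive. ■

The counterpart for category is much easier.

**Proposition 13.** *Proposition 12 remains true when "almost everywhere" is replaced by "on a comeager set" in both places.*

**Proof.** There are $n<m$ such that $V=(Y,X_n)$ and $V'=(Y,X_m)$ have the same set $\Sigma$ of values with nonmeager preimage. Every nonempty open set contains a cylinder in which $V$ takes a constant value $s$ on a comeager subset.

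Say that the cylinder fixes the levels less than $k$. A finite product of nonmeager Borel sets is nonmeager. So every assignment of members of $\Sigma$ to level $k$ is realized by $V$ on a nonmeager part of the cylinder. Hence the recursion sends every such assignment to $s$.

The values of $V'$ on level $k$ lie in $\Sigma$ for comeager many worlds. So $V'=s$ on a comeager subset of the cylinder too. Thus $V=V'$ on a comeager set, and we conclude from $X_n\subseteq X_{n+1}\subseteq X_m$. ■

## 6 Almost all worlds versus random worlds

The next lemma is the reason why a single set of levels serves for all formulas.

**Lemma 14.** *For every layer $W$, there is $c>0$ with $\mu(W\ne W_k)=O(k^{-c})$.*

**Proof.** Order laws by their values on all upsets, and put $\|\xi\|=\sum_U|\xi(U)|$, where $U$ ranges over the upsets. By (3), $\Phi$ is monotone. Let $\lambda_k$ be the law of $(Y,W_k)$ and $\lambda_\infty$ the law of $(Y,W)$. Then $\lambda_{k+1}=\Phi\lambda_k$, and $\lambda_k$ increases to $\lambda_\infty$.

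A fixed point in the compact semialgebraic set $K=\{\lambda:\lambda_0\le\lambda\le\lambda_\infty\}$ dominates every $\lambda_k$, and so equals $\lambda_\infty$. Łojasiewicz's inequality therefore gives $\|\Phi\lambda-\lambda\|\ge b\|\lambda_\infty-\lambda\|^{m+1}$ on $K$.

Put $d_k=\|\lambda_\infty-\lambda_k\|$. Then $d_k-d_{k+1}\ge b\,d_k^{m+1}$. As long as $d_{k+1}>0$, convexity yields $d_{k+1}^{-m}-d_k^{-m}\ge mb$. Hence $\mu(W\ne W_k)\le d_k\le(mbk)^{-1/m}$ for $k\ge1$. ■

**Definition 15.** A sequence $(E_n)$ of measurable sets of worlds is *effective* iff there is a computable double sequence of clopen sets $E_{n,m}$ such that:

- $\mu(E_n\triangle E_{n,m})\le2^{-m}$ for all $n,m$;
- for each $n$, every random world lies outside $E_n\triangle E_{n,m}$ for all large $m$.

A single set is effective iff the corresponding constant sequence is.

**Property 16.** *Let $(E_n)$ be effective.*

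1. *The sets $E_{n,m}\triangle E_{n,m+1}$ with $n\le m$ form a test. Every random world lies outside $E_n\triangle E_{n,n}$ for all large $n$.*
2. *If $\mu(E_n)=O(2^{-n})$, every random world lies in only finitely many $E_n$. In particular, a null effective set contains no random world.*

*Moreover, given finitely many effective sets $F$, every computable sequence of finite Boolean combinations of the sets $\{t:t_v\in F\}$ is effective.*

**Proof.** The sets in part 1 have measure at most $2^{1-m}$, so they form a test. For a random $t$ and large $n$, membership of $t$ in $E_{n,m}$ is thus the same for all $m\ge n$. It therefore agrees with membership in $E_n$.

Under the hypothesis of part 2, the sets $E_{n,n}$ also form a test, and part 1 applies.

For the last assertion, in a combination of $N$ sets use their approximations of index $m+N$, and recall that subtrees of random worlds are random. ■

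**Lemma 17.** *For every layered system $V$ and every value $s$, the set $\{t:V(t)=s\}$ is effective. Hence a weak region that is empty almost everywhere is empty in every random world.*

**Proof.** We use induction on the layers. Suppose that the claim holds for $Y$, and let $W$ be a layer over $Y$. By Lemma 14, for a large integer $r$, the function $k(n)=r2^{rn}$ satisfies $\mu(W\ne W_{k(n)})\le2^{-n}$.

Fix $q\in Q$. The sets $E_n=\{t:q\in W_{k(n)}(t)\}$ form an effective sequence, by the last assertion of Property 16. The clopen set $E_{n+1,n+1}$ differs from $\{t:q\in W(t)\}$ by a set of measure at most $2^{-n}$. By Property 16(1), the two sets agree at any given random world for all large $n$. So $\{t:q\in W(t)\}$ is effective, and the claim for $(Y,W)$ follows by taking Boolean combinations.

The second assertion follows from Properties 10 and 16(2). ■

## 7 Defining witnesses

We treat category and measure together. Let $\mathcal W'$ be either $\mathcal W_{\rm gen}$ or $\mathcal W_{\rm ran}$. Fix an order on the possible moves. A *strategy* now means a choice of a positional strategy in every world.

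- For $\mathcal W_{\rm gen}$, a strategy is *simple* iff its moves are defined by formulas.
- For $\mathcal W_{\rm ran}$, a strategy is *simple* iff its moves are defined by $\Lambda$-formulas and, for some layered system $V$, one program computes them from $t$ and the map $v\mapsto V(t_v)$.

Moving to the first successor in a given weak region is simple. Simple strategies are closed under finite case distinctions along weak regions. Where no move is specified, the first one is taken.

**Lemma 18.** *Let $G$ be a weak arena, $B\subseteq G$ a weak region and $A=\mathrm{Attr}_i^G(B)$. Player $i$ has a simple strategy that, in every world of $\mathcal W'$, leads every play from $A$ to $B$ without leaving $A$, provided that the opponent stays in $G$.*

**Proof.** *Generic worlds.* The Borel sets $\{t:A_k(t)=A(t)\}$ cover $\mathcal W$. So one of them, with $k\geq 1$, is comeager in some cylinder $c$. The exceptions in $c$ form a definable meager set. Hence $A_k(t)=A(t)$ for every generic $t\in c$.

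For a position in $A$, let $d$ be the least number of moves within which player $i$ can force a visit to $B$. On $A\setminus B$, let player $i$ move to the first successor in $A$ that minimizes $\min(d,2k)$. This is definable because $k$ is fixed.

In a generic world, a play that stayed in $A\setminus B$ forever would meet a node whose subtree lies in $c$. There $d<2k$, and from then on $d$ would decrease at every move. This is impossible.

*Random worlds.* The $n$th *block* consists of the levels from $\ell_n$ to $\ell_{n+1}-1$. Call a position of $A$ *fast* iff player $i$ can force from it a visit to $B$ before the play leaves the current block. On $A\setminus B$, let player $i$ move to the first fast successor if there is one, and otherwise to the first successor in $A$.

The fast positions are defined by a $\Lambda$-formula, as a least fixed point. They are also computed from $t$, $G$ and $B$ by a finite backward induction. So the strategy is simple. From a fast position outside $B$, the next position is fast and lies in the same block. Hence a play that meets a fast position reaches $B$.

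Let $E_n$ be the set of worlds in which some position of $A$ on level $\ell_n$ is not fast. By Property 10, this means that $A(t_v)\ne A_{\ell_{n+1}-\ell_n}(t_v)$ for some $v$ of level $\ell_n$. The sequence $(E_n)$ is effective by Property 16 and Lemma 17. By Lemma 14,
$$\mu(E_n)=O\big(2^{\ell_n}(\ell_{n+1}-\ell_n)^{-c}\big)=O(2^{-n}).$$
So a random world lies in only finitely many $E_n$. In such a world, no play that follows the strategy stays in $A\setminus B$ forever. ■

Say that a strategy of player $i$ *secures* $R$ in $G$ iff the following holds in every world of $\mathcal W'$. Every play that starts in $R$, follows the strategy, and in which the opponent stays in $G$, remains in $R$ and is won by player $i$.

The recursion in the next proof is Zielonka's [22]. On infinite arenas it is in general transfinite. Section 5 is what makes it finite here.

**Lemma 19.** *Every weak arena $G$ can be partitioned into weak regions $G^0$ and $G^1$ such that each player $i$ has a simple strategy that secures $G^i$ in $G$.*

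**Proof.** We use induction on the number of priorities that occur in $G$ in at least one world. The empty arena is trivial. Otherwise, let $D$ be the constant region of the greatest such priority. Let $i$ be the player whom this priority favours, and let $j=1-i$. Put $X_0=\emptyset$ and
$$G_n=G\setminus X_n,\qquad A_n=\mathrm{Attr}_i^{G_n}(G_n\cap D),\qquad H_n=G_n\setminus A_n,$$
$$X_{n+1}=\mathrm{Attr}_j^G(X_n\cup H_n^j).$$
Here $G_n$ and $H_n$ are weak arenas. The partition of $H_n$ into $H_n^0$ and $H_n^1$ comes from the induction hypothesis.

We first show, by induction on $n$, that player $j$ has a simple strategy that secures $X_n$ in $G$. On $X_{n+1}$, use the previous strategy on $X_n$, the strategy for $H_n$ on $H_n^j$, and the strategy of Lemma 18 on the rest.

A position of player $i$ in $H_n$ has no successor in $A_n$. So a play in $G$ can leave $H_n^j$ only for $X_n$. Every play from $X_{n+1}$ therefore stays in $X_{n+1}$, and eventually stays in $X_n$ or in $H_n^j$. In both cases player $j$ wins.

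It follows that $X_n\subseteq\mathrm{Pre}_j^G(X_n)$ in every world of $\mathcal W'$. The reverse inclusion holds because $X_n$ is an attractor. By Property 10(2), all the $X_n$ satisfy one recursion of the form (1) on $\mathcal W'$.

By Proposition 12 or 13, there is $n$ such that $X_{n+1}\setminus X_n$ is empty outside a null set, respectively a meager set. It is then empty in all of $\mathcal W'$, by Lemma 17 or by the definition of genericity. In particular, $H_n^j$ is empty in every world of $\mathcal W'$.

Put $G^j=X_n$ and $G^i=G_n$. Player $i$ uses the strategy for $H_n$ on $H_n$ and the strategy of Lemma 18 on $A_n\setminus D$. On $G_n\cap D$, player $i$ moves to the first successor in $G_n$. This strategy is simple.

Player $j$ cannot move from $G_n$ into $X_n$, so plays in $G$ stay in $G_n$. A play that visits $A_n$ infinitely often visits $D$ infinitely often. Any other play eventually stays in $H_n=H_n^i$. Player $i$ wins in both cases. ■

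We can now state the main result.

**Proposition 20.** *Let $\varphi(X)$ be any formula.*

1. *Some formula uniformizes $\varphi$ in the comeager set $\mathcal W_{\rm gen}$.*
2. *Some $\Lambda$-formula, which can be computed from $\varphi$, uniformizes $\varphi$ in the set $\mathcal W_{\rm ran}$ of measure 1.*

**Proof.** Apply Lemma 19 to the arena $G$ of all positions. Let $\psi(X)$ say that $(\epsilon,q_I)$ belongs to $G^0$ and that $X$ is the set given by the run that the simple strategy of player 0 determines.

Suppose that $\varphi$ has a witness in $t\in\mathcal W'$. Then player 1 has no winning strategy from $(\epsilon,q_I)$, so this position belongs to $G^0$. The run is therefore accepting, and the unique witness for $\psi$ is a witness for $\varphi$.

For part 2, every step in the construction of $\psi$ is syntactic, except for finding $n$ with $X_n=X_{n+1}$ almost everywhere. That condition is decidable by [13]. ■

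Neither qualification in part 2 can be dropped. The parameter is needed by Proposition 7, and by [12] no parameter suffices for all of $\mathcal W$.

## 8 Learning programs for witnesses

In the absolute setting, a program for a witness need not exist. Take a computable subtree of $\mathbb N^*$ that has an infinite path but no hyperarithmetical one [17]. Code $(n_1,\dots,n_k)$ by $0^{n_1}1\cdots0^{n_k}1$, and let $P$ be the set of codes of the nodes of this subtree. In the resulting computable world, the formula "$X$ is a branch that meets $P$ infinitely often" has a witness, but no hyperarithmetical one. Random worlds behave differently.

**Proposition 21.** *For every formula $\varphi(X)$, some computable learner learns witnesses for $\varphi$ in $\mathcal W_{\rm ran}$.*

**Proof.** Take $G^0$ and the simple strategy from the proof of Proposition 20(2). Let $V$ be a layered system that determines $G^0$ and from which the strategy is computed. Let $(E_n)$ be a computable listing of the sets $\{t:V(t_v)=s\}$, over all $v$ and $s$. This sequence is effective. From $t$ and the set $\{n:t\in E_n\}$, one program decides whether $(\epsilon,q_I)\in G^0$ and, if so, computes the selected witness.

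Call $r$ *stable* for $t$ iff $t\notin E_{n,m}\triangle E_{n,m+1}$ whenever $m\ge n+r$. If $t$ is random, Property 16(1) shows that some $r$ is stable. For any such $r$ and all $n$,
$$t\in E_n\iff t\in E_{n,n+r}.\tag{5}$$
If $r$ is not stable, finitely many literals reveal this.

On an input of length $k$, the learner takes the least $r$ that the data do not refute by a pair $n,m\le k$. It uses the right side of (5) to evaluate whether $(\epsilon,q_I)\in G^0$. If the answer is negative or not yet available, it outputs $\bot$. Otherwise it outputs an index, depending only on $r$, of the oracle program that computes the witness using the right side of (5) in place of the left side.

On every environment for a random world, $r$ converges to the least stable number. So the output converges and is correct. ■

**Corollary 22.** *Let $t$ be a Schnorr random world. Every formula that has a witness in $t$ has a witness computable from $t$. Moreover, $t$ satisfies every sentence that holds with probability 1.*

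**Proof.** The first claim follows from Proposition 21. For the second, view the sentence as a formula $\varphi(X)$ in which $X$ does not occur. In a random world, it fails iff $(\epsilon,q_I)\in G^1$. The latter condition defines an effective set. This set is null, and so it contains no random world. ■

## 9 Conclusion

Rabin's uniformization problem has different answers under the two readings of "almost all". For category the answer is positive. For measure it is negative, because any definable way of resolving the choices in a critical proof creates an infinite regress with probability 1. A single sparse set of levels, which is of no help in the absolute problem, then restores uniformization for all formulas on all Schnorr random worlds. On those worlds, witnesses to set variables can also be learnt in the limit.

Three questions are not settled here. We do not know whether it is decidable which formulas can be uniformized almost everywhere without parameters. We have not determined how sparse the set of levels has to be. Finally, Proposition 20 applies to formulas that do not mention $\Lambda$, and it leaves open whether some fixed parameter allows all formulas of its own expanded language to be uniformized almost everywhere.

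## References

1. David Aldous and Antar Bandyopadhyay: *A Survey of Max-Type Recursive Distributional Equations*. Annals of Applied Probability 15, pp. 1047–1110 (2005).
2. Vince Bárány, Łukasz Kaiser and Alexander Rabinovich: *Expressing Cardinality Quantifiers in Monadic Second-Order Logic over Trees*. Fundamenta Informaticae 100, pp. 1–17 (2010).
3. Jacek Bochnak, Michel Coste and Marie-Françoise Roy: *Real Algebraic Geometry*. Springer-Verlag (1998).
4. Arnaud Carayol, Christof Löding, Damian Niwiński and Igor Walukiewicz: *Choice Functions and Well-Orderings over the Infinite Binary Tree*. Central European Journal of Mathematics 8, pp. 662–682 (2010).
5. Bruno Courcelle and Igor Walukiewicz: *Monadic Second-Order Logic, Graph Coverings and Unfoldings of Transition Systems*. Annals of Pure and Applied Logic 92, pp. 35–62 (1998).
6. Rodney Downey and Evan Griffiths: *Schnorr Randomness*. Journal of Symbolic Logic 69, pp. 533–554 (2004).
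7. Calvin Elgot and Michael Rabin: *Decidability and Undecidability of Extensions of Second (First) Order Theory of (Generalized) Successor*. Journal of Symbolic Logic 31, pp. 169–181 (1966).
8. Tomasz Gogacz, Henryk Michalewski, Matteo Mio and Michał Skrzypczak: *Measure Properties of Regular Sets of Trees*. Information and Computation 256, pp. 108–130 (2017).
9. Yuri Gurevich and Saharon Shelah: *Rabin's Uniformization Problem*. Journal of Symbolic Logic 48, pp. 1105–1119 (1983).
10. Sanjay Jain, Eric Martin and Frank Stephan: *Absolute versus Probabilistic Classification in a Logical Setting*. Theoretical Computer Science 397, pp. 114–128 (2008).
11. Tobias Johnson, Moumanti Podder and Fiona Skerman: *Random Tree Recursions: Which Fixed Points Correspond to Tangible Sets of Trees?* arXiv:1808.03019 (2018).
12. Shmuel Lifsches and Saharon Shelah: *Uniformization, Choice Functions and Well Orders in the Class of Trees*. Journal of Symbolic Logic 61, pp. 1206–1227 (1996).
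13. Damian Niwiński, Paweł Parys and Michał Skrzypczak: *On the Computability of Measures of Regular Sets of Infinite Trees*. arXiv:2304.12158; conference version at LICS (2023).
14. Damian Niwiński, Marcin Przybyłko and Michał Skrzypczak: *Computing Measures of Weak-MSO Definable Sets of Trees*. Proceedings of ICALP (2020); arXiv:2410.13479.
15. Michael Rabin: *Decidability of Second-Order Theories and Automata on Infinite Trees*. Transactions of the American Mathematical Society 141, pp. 1–35 (1969).
16. Alexander Rabinovich: *On Uniformization in the Full Binary Tree*. Proceedings of MFCS, LIPIcs 241, pp. 77:1–77:14 (2022).
17. Hartley Rogers, Jr.: *Theory of Recursive Functions and Effective Computability*. McGraw-Hill (1967).
18. Saharon Shelah: *The Monadic Theory of Order*. Annals of Mathematics 102, pp. 379–419 (1975).
19. Wolfgang Thomas: *Languages, Automata, and Logic*. In Handbook of Formal Languages, volume 3, Springer-Verlag, pp. 389–455 (1997).
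20. John von Neumann: *Probabilistic Logics and the Synthesis of Reliable Organisms from Unreliable Components*. In Automata Studies, Princeton University Press, pp. 43–98 (1956).
21. Jon Warren: *Dynamics and Endogeny for Recursive Processes on Trees*. arXiv:math/0506038 (2005).
22. Wiesław Zielonka: *Infinite Games on Finitely Coloured Graphs with Applications to Automata on Infinite Trees*. Theoretical Computer Science 200, pp. 135–183 (1998).
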